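\documentclass{LMCS}
\usepackage{amssymb,latexsym,amsmath,hyperref}

\newcommand{\Set}{{\sf Set}}
\newcommand{\Type}{{\sf Type}}
\newcommand{\SP}{{\sf SP}}
\newcommand{\Tp}{{\sf Tp}}
\newcommand{\Cr}{{\sf Cr}}
\newcommand{\MRe}{{\sf MR}}
\newcommand{\Un}{{\sf Un}}
\newcommand{\atom}{{\sf atom}}
\newcommand{\elt}{{\bf elt}}
\newcommand{\inl}{{\sf inl}}
\newcommand{\inr}{{\sf inr}}
\newcommand{\ext}{{\sf ext}}
\newcommand{\Ex}{{\sf Ex}}
\newcommand{\Nat}{{\mathbb N}}
\newcommand{\Two}{{\bf 2}}
\newcommand{\gd}[1]{\lfloor #1\rfloor}
\newcommand{\pair}[1]{\langle #1\rangle}

\begin{document}

\title[Absurdity, choice and impredicativity]{Absurdity, choice and impredicativity \\ in internal modified realisability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Palmgren gave two modified realisability interpretations of infinitary logic inside constructive type theory. One realises the choice principle, the other the full absurdity axiom. Assuming function extensionality, we show that a proof-erasing interpretation with small types of realisers can do both if and only if the negations of small types form a small family, up to logical equivalence. Hence no such interpretation can be constructed in Martin-L\"of type theory with universes and W-types. Under the same assumption, the classes of types over which choice can be realised are characterised by means of dominances.
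\end{abstract}

\maketitle

\section{Erasing interpretations}

Modified realisability \cite{Tro73} discards the proofs of atomic formulae. A realiser of $\bot\vdash P$ must therefore produce an element of the type associated with $P$ without any help from the contradiction. In arithmetic this is harmless, since every finite type is inhabited. In Palmgren's internal version \cite{Pal05} the quantifiers range over arbitrary small types, and these may be empty. He accordingly gives two interpretations. The first, $\MRe$, realises the type-theoretic choice principle but restricts the absurdity axiom to atomic conclusions. The second, $\MRe'$, has the full absurdity axiom, and choice is verified for it when the type from which one chooses is inhabited.

We ask whether any interpretation has the merits of both. The candidates are the {\em erasing interpretations} defined below, for which no particular realisability clauses are prescribed. The answer depends on the types that are allowed for realisers. Assuming function extensionality, it is as follows.
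\begin{itemize}
\item With simple types, $\MRe'$ is optimal up to a double negation. It realises choice for all families indexed by $A$ exactly when $A$ is weakly compact, and no erasing interpretation does so unless $A$ is not-not weakly compact (Theorems \ref{mrprime} and \ref{simple}).
\item With small types, choice can be realised over a class of index types exactly when some small dominance is closed under the corresponding products (Theorem \ref{classif}). It can be realised without restriction exactly when an impredicative principle, the resizing of negations, holds (Theorem \ref{main}).
\item With types from the next universe, unrestricted choice can always be realised (Corollary \ref{exist}).
\end{itemize}
Extensionality is used only for the lower bounds. These yield unprovability results for the intensional theory as well (Theorem \ref{unprov}).

The closest earlier results concern injective objects. Aczel et al.\ \cite{ABGS13} showed that it is consistent with CZF that all injective sets are singletons. De Jong and Escard\'o \cite[Theorem 7.12]{dJE26} derive resizing of negations, in univalent type theory, from a small injective type with two distinct points. Our lower bound is a relative of theirs. Its source is that choice and absurdity together force realisers to be extendable over negated hypotheses, although they need not form injective types. Extraction procedures that act on syntax and have an untyped target \cite{Let04,ADE26,TB26} are not affected by the bound. Nor is the exceptional translation \cite{PT18}, which also changes the domains of quantification.

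We work in intensional Martin-L\"of type theory with cumulative universes $\Set$, $\Type$, \ldots. Members of $\Set$ are called {\em small}. Existence and disjunction are read as $\Sigma$ and $+$, and $X\leftrightarrow Y$ means that there are functions in both directions. A type $X$ is {\em stable} if $\neg\neg X\to X$, and {\em decidable} if $X+\neg X$. Negations and decidable types are stable, and stable types are closed under $\times$ and under $\Pi$ over any type. The unit type $\Un$ has the element $\elt$, and $\Two$ has the elements $0,1$. Results that use function extensionality are marked (FE).

We recall the definitions of \cite{Pal05}. The type $\SP$ of {\em simple propositions} is generated from $\bot$ and $\atom(H)$, for $H:\Set$, by $\land$, $\lor$, $\to$ and the quantifiers $\forall(A,P)$ and $\exists(A,P)$, for $A:\Set$ and $P:A\to\SP$. Put $\top=\atom(\Un)$. The small type $\Tp(S)$ is the propositions-as-types reading of $S$, with $\Tp(\atom(H))=H$, and $S$ is {\em true} if $\Tp(S)$ is inhabited. The crude type $\Cr(S)$ and the predicate $\MRe(S,r)$, for $r:\Cr(S)$, are given by the following table.
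$$
\small
\begin{array}{l|l|l}
S & \Cr(S) & \MRe(S,r)\\ \hline
\bot & \Un & \emptyset\\
\atom(H) & \Un & H\\
P\land Q & \Cr(P)\times\Cr(Q) & \MRe(P,r.1)\times\MRe(Q,r.2)\\
P\to Q & \Cr(P)\to\Cr(Q) & (\Tp(P)\to\Tp(Q))\times(\Pi s)(\MRe(P,s)\to\MRe(Q,r(s)))\\
\forall(A,P) & (\Pi x:A)\Cr(P(x)) & (\Pi x:A)\MRe(P(x),r(x))\\
P\lor Q & \Cr(P)+\Cr(Q) & \MRe(P,s)\mbox{ if }r=\inl(s),\quad \MRe(Q,t)\mbox{ if }r=\inr(t)\\
\exists(A,P) & (\Sigma x:A)\Cr(P(x)) & \MRe(P(r.1),r.2)
\end{array}
$$
The first factor in the clause for implication will be called the {\em truth condition}. The variants $\Cr'$ and $\MRe'$ differ in the last line only. There the crude type is $\Un+(\Sigma x:A)\Cr'(P(x))$, a left injection is never a realiser, and $\inr(t)$ is one when $\MRe'(P(t.1),t.2)$.

The logic $IPC_\infty$ makes $\vdash$ a preorder on $\SP$ with binary meets $\land$ and joins $\lor$. It has the axioms $P\vdash\atom(H)$ for inhabited $H$, the full absurdity axiom $\bot\vdash P$, and the following rules, each in both directions:
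\begin{eqnarray*}
P\land Q\vdash R &\mbox{iff}& P\vdash Q\to R,\\
R\vdash\forall(A,P) &\mbox{iff}& R\vdash P(a)\mbox{ for all }a:A,\\
\exists(A,P)\vdash R &\mbox{iff}& P(a)\vdash R\mbox{ for all }a:A.
\end{eqnarray*}
By {\em choice over $A$} we mean all the sequents
$$(\forall x:A)(\exists y:B(x))P(x,y)\;\vdash\;(\exists g:(\Pi x:A)B(x))(\forall x:A)P(x,g(x))$$
with $B:A\to\Set$. The types $B(x)$ are not assumed to be inhabited. {\em Plain choice} consists of the instances where $A$ is arbitrary and $B$ is a constant family. This is the form considered in \cite{Pal05}.

An {\em erasing interpretation} consists of a type $P\Vdash Q$ for each $P,Q:\SP$, a type $T$ of {\em tags}, and two predicates $T_0,T_1$ on $T$ which never hold of the same tag. We say that $P\vdash Q$ is {\em realised} if $P\Vdash Q$ is inhabited. Three conditions are imposed.
\begin{itemize}
\item[(E1)] The realised sequents include the axioms of $IPC_\infty$ and are closed under its rules.
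\item[(E2)] $\atom(G)\Vdash\atom(H)$ whenever $G\to H$, and $\atom(\emptyset)\Vdash\bot$.
\item[(E3)] For all small $H,X_0,X_1$ and every element $e$ of
$$\atom(H)\Vdash\atom(X_0)\lor\atom(X_1)$$
there is ${\sf tag}(e):T$ such that, for $i=0,1$, if $H$ and $\neg X_{1-i}$ then $T_i({\sf tag}(e))$.
\end{itemize}
The interpretation is {\em small} if $T$ and all the types $P\Vdash Q$ are small.

Condition (E3) expresses erasure. The tag records which disjunct holds, at least when the other one is false, and it is computed without being given an element of $H$. It may depend on the types $H,X_0,X_1$ in any way.

Palmgren's soundness theorem shows that $\MRe'$ satisfies (E1), with $P\Vdash Q$ defined as $(\Sigma r)\MRe'(P\to Q,r)$. The identity on $\Un$ realises the sequents in (E2). For (E3) take $T=\Un+\Un$, let $T_0,T_1$ pick out the two summands, and let the tag be $r(\elt)$. Thus $\MRe'$ is a small erasing interpretation.

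\begin{rem}
Choice over all types is easy to obtain if one of the conditions is relaxed. The interpretation $\MRe$ lacks only the full absurdity axiom. If it is altered by setting $\Cr(\bot)=\emptyset$, it lacks only $\atom(\emptyset)\Vdash\bot$. The direct reading of $P\Vdash Q$ as $\Tp(P)\to\Tp(Q)$ satisfies (E1) and (E2).
\end{rem}

Fix an erasing interpretation. For a small type $H$ write $\Ex(H)=(\exists u:H)\top$, and call $H$ {\em recoverable} if $\atom(H)\Vdash\Ex(H)$.

\begin{lem}\label{rec}\hfill
\begin{itemize}
\item[(a)] Suppose that $H$ is recoverable, that $G\to H$, and that $\atom(G)\Vdash S$ for every $u:H$. Then $\atom(G)\Vdash S$.
\item[(b)] Decidable types are recoverable, and recoverability is invariant under $\leftrightarrow$.
\item[(c)] If choice over $A$ is realised and each $B(x)$ is recoverable, then so is $(\Pi x:A)B(x)$.
\item[(d)] If plain choice is realised, then $\neg A$ is recoverable for every small $A$.
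\end{itemize}
\end{lem}
\proof (a) For $u:H$ we have $\top\land\atom(G)\Vdash\atom(G)\Vdash S$, and so $\top\Vdash\atom(G)\to S$. The existential rule gives $\Ex(H)\Vdash\atom(G)\to S$. Since $\atom(G)\Vdash\atom(H)\Vdash\Ex(H)$, it follows that $\atom(G)\Vdash\atom(G)\to S$. Hence $\atom(G)\Vdash\atom(G)\land\atom(G)\Vdash S$.

(b) If $H$ is inhabited, then $\atom(H)\Vdash\top\Vdash\Ex(H)$. If $\neg H$, then
$$\atom(H)\Vdash\atom(\emptyset)\Vdash\bot\Vdash\Ex(H).$$
Next let $G\leftrightarrow H$ with $H$ recoverable. Any $u:H$ makes $G$ inhabited, and so gives $\atom(G)\Vdash\Ex(G)$. Now apply (a).

(c) Put $G=(\Pi x:A)B(x)$. For each $x$ we have $\atom(G)\Vdash\atom(B(x))\Vdash\Ex(B(x))$. Therefore
$$\atom(G)\Vdash(\forall x:A)(\exists y:B(x))\top\Vdash(\exists g:G)(\forall x:A)\top\Vdash\Ex(G).$$

(d) Use the proof of (c) with $B(x)=\emptyset$, which is recoverable by (b). Only a plain instance of choice occurs. \qed

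This already determines how much choice $\MRe'$ has. For $\varphi:A\to\Two$ put
$$H_\varphi=(\Pi x:A)(\varphi(x)=1).$$
The type $A$ is {\em weakly compact} ($\Pi$-compact in \cite{EscTT}) if every $H_\varphi$ is decidable. For $A=\Nat$ this is the weak limited principle of omniscience, WLPO. Under FE there are infinite weakly compact types \cite{Esc13}.

\begin{thm}\label{mrprime}
Choice over $A$ is $\MRe'$-realised if and only if $A$ is weakly compact. Plain choice is $\MRe'$-realised if and only if $\neg X+\neg\neg X$ holds for all small $X$.
\end{thm}
\proof For $\MRe'$ every recoverable $H$ is decidable. Indeed, let $r$ realise $\atom(H)\to\Ex(H)$. If $r(\elt)$ is a right injection, it contains an element of $H$. If it is a left injection, it does not realise $\Ex(H)$, so $\neg H$. Both implications from left to right now follow from Lemma \ref{rec}.

Suppose $A$ is weakly compact, and let $r$ belong to the crude type of the premise of a choice sequent. Decide whether all $r(x)$ are right injections. If not, $r$ is not a realiser and we return $\inl(\elt)$. Otherwise $r(x)=\inr(c(x))$ for some $c$, and we return
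$$\inr\pair{\lambda x.c(x).1,\;\lambda x.c(x).2}.$$
This realises the conclusion whenever $r$ realises the premise. The truth condition is the type-theoretic axiom of choice. Finally, if all negations are decidable, so are the stable types $H_\varphi$, and every $A$ is weakly compact. \qed

For an arbitrary interpretation we cannot decide a recoverable type by inspecting a tag. We compare two tags instead.

\begin{lem}[FE]\label{tags}
For every recoverable $H$ there are $t_0,t_1:T$ such that $\neg H\leftrightarrow(t_0=t_1)$.
\end{lem}
\proof For $f:H\to\Two$ let $X_i(f)=(\Sigma u:H)(f(u)=i)$. Given $u:H$, a case distinction on $f(u)$ shows that one of these two types is inhabited, so that
$$\atom(H)\Vdash\atom(X_0(f))\lor\atom(X_1(f)).$$
By Lemma \ref{rec}(a) this type has an element $e(f)$ without the assumption $u:H$. We obtain a function
$$F:(H\to\Two)\to T,\qquad F(f)={\sf tag}(e(f)).$$
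Put $t_i=F(\lambda u.i)$. If $\neg H$, then $\lambda u.0=\lambda u.1$ by FE, and so $t_0=t_1$. On the other hand, $X_{1-i}(\lambda u.i)$ is always empty. So if $H$ is inhabited, (E3) gives $T_0(t_0)$ and $T_1(t_1)$, which contradicts $t_0=t_1$. \qed

{\em Resizing of negations} is the following principle.
\begin{itemize}
\item[(RN)] There are $D:\Set$ and $\gd{\cdot}:D\to\Set$ such that for every $X:\Set$ there is $d:D$ with $\gd{d}\leftrightarrow\neg X$.
\end{itemize}
It is classically true, with $D=\Two$. It is the version up to logical equivalence of $\Omega_{\neg\neg}$-resizing \cite[Definition 2.1]{dJE26}.

\begin{thm}[FE]\label{lower}
If an erasing interpretation with $T:\Set$ realises plain choice, then {\rm RN} holds.
\end{thm}
\proof Let $D=T\times T$ and $\gd{d}=\neg(d.1=d.2)$. For small $X$, the type $\neg X$ is recoverable by Lemma \ref{rec}(d). Lemma \ref{tags} gives tags with $\neg\neg X\leftrightarrow(t_0=t_1)$. Negating both sides, we get $\neg X\leftrightarrow\gd{\pair{t_0,t_1}}$. \qed

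A type $T$ is {\em totally separated} if two elements are equal as soon as all functions $T\to\Two$ agree on them. Types with decidable equality have this property. It is preserved by $\times$, using projections, and by $+$, since a test on one summand extends by a constant to the other. Under FE it is preserved by $\Pi$, using evaluations. So under FE it holds for all the {\em simple types}, those built from $\Un$ and $\Nat$ by $\times$, $+$ and $\to$. The next argument is modelled on Escard\'o's example of a $\Sigma$-type with two points that cannot be separated without WLPO \cite{EscTT}.

\begin{thm}[FE]\label{simple}
Suppose that an erasing interpretation realises choice over $A$. If $T$ has decidable equality, then $A$ is weakly compact. If $T$ is totally separated, then $\neg\neg(A\mbox{ is weakly compact})$.
\end{thm}
\proof Each $H_\varphi$ is stable, and it is recoverable by Lemma \ref{rec}(b,c). Thus Lemma \ref{tags} yields functions $t_0,t_1:(A\to\Two)\to T$ with
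$$H_\varphi\;\leftrightarrow\;t_0(\varphi)\ne t_1(\varphi).$$
This proves the first claim.

For the second, let $\varphi_1=\lambda x.1$, so that $t_0(\varphi_1)\ne t_1(\varphi_1)$. As $T$ is totally separated and $\Two$ has decidable equality, it is contradictory that no $p:T\to\Two$ separates these two tags. It therefore suffices to derive weak compactness from such a $p$. If $H_\varphi$ holds, then $\varphi=\varphi_1$ by FE, and hence $p(t_0(\varphi))\ne p(t_1(\varphi))$. Conversely, this inequality implies $t_0(\varphi)\ne t_1(\varphi)$, and so $H_\varphi$. Thus $H_\varphi$ is equivalent to a decidable type. \qed

In particular, choice over $\Nat$ cannot be realised with a simple type of tags unless $\neg\neg$WLPO holds.

\section{Guarded realisability}

We now construct interpretations that attain the bounds for small types. In $\MRe'$ one can decide whether a realiser of an existential proposition contains a witness. Here the witness will instead be available under a guard, which need not be decidable.

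Let $D$ be a type with a family $\gd{\cdot}:D\to\Set$ of {\em guards}. A small type $X$ is a {\em member} of $D$ if $\gd{d}\leftrightarrow X$ for some $d:D$. We call $D$ a {\em dominance} if $\emptyset$ and $\Un$ are members, and if
\begin{equation}\label{dom}
\gd{d}\times(\Pi u:\gd{d})\gd{e(u)}
\end{equation}
is a member for all $d:D$ and $e:\gd{d}\to D$. It is {\em closed under $A$-products} if $(\Pi x:A)\gd{e(x)}$ is a member for all $e:A\to D$, and it is {\em small} if $D:\Set$.

When the guards have at most one element, (\ref{dom}) is equivalent to $(\Sigma u:\gd{d})\gd{e(u)}$. So this is a variant of Rosolini's notion \cite{Ros86}; see \cite{EK17} for dominances in type theory. The form (\ref{dom}) lets us do without extensionality.

For a type $X$ and a predicate $\theta$ on $X$ define
\begin{eqnarray*}
L(X) &=& (\Sigma d:D)(\gd{d}\to X),\\
\theta^L(\pair{d,v}) &=& \gd{d}\times(\Pi u:\gd{d})\theta(v(u)).
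\end{eqnarray*}
Choose $d_1$ with an inhabited guard and put $\eta(x)=\pair{d_1,\lambda u.x}$. Then $\theta(x)$ implies $\theta^L(\eta(x))$.

We define $\Cr_D$ and $\MRe_D$ by the table of Section 1, except that $L$ is applied in its last two lines:
\begin{eqnarray*}
\Cr_D(P\lor Q) &=& L(\Cr_D(P)+\Cr_D(Q)),\\
\Cr_D(\exists(A,P)) &=& L((\Sigma x:A)\Cr_D(P(x))).
\end{eqnarray*}
In both cases $\MRe_D(S,r)=\theta^L(r)$. For disjunction, $\theta(\inl(s))=\MRe_D(P,s)$ and $\theta(\inr(t))=\MRe_D(Q,t)$. For the quantifier, $\theta(t)=\MRe_D(P(t.1),t.2)$. As before, the crude types do not depend on the atoms. Both $\Cr_D$ and $\MRe_D$ take values in any universe that contains $D$.

\begin{thm}\label{truth}
If $\MRe_D(S,r)$, then $S$ is true.
\end{thm}
\proof We use induction on $S$. For $\bot$, atoms and implications the claim is part of the definition. For $\land$ and $\forall$ apply the inductive hypothesis to each component. For $\lor$ and $\exists$, a realiser $\pair{d,v}$ comes with some $u:\gd{d}$ such that $\theta(v(u))$. Thus $v(u)$ supplies a disjunct or a witness together with a realiser, and the inductive hypothesis applies. \qed

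The following lemma takes the place of the default elements used for $\MRe'$. It adapts the familiar facts that algebras for a lifting monad are closed under products, and that their partial elements extend to total ones (cf.\ \cite{Esc21}).

\begin{lem}\label{extlem}
For $S:\SP$, $d:D$ and $v:\gd{d}\to\Cr_D(S)$ there is an element $\ext_S(d,v):\Cr_D(S)$ with the following property. If $\gd{d}$ is inhabited and every $v(u)$ realises $S$, then $\ext_S(d,v)$ realises $S$.
\end{lem}
\proof We use recursion on $S$. For $\bot$ and atoms take $\elt$; here realisability does not depend on the realiser. Further put
\begin{eqnarray*}
\ext_{P\land Q}(d,v) &=& \pair{\ext_P(d,\lambda u.v(u).1),\;\ext_Q(d,\lambda u.v(u).2)},\\
\ext_{P\to Q}(d,v) &=& \lambda s.\ext_Q(d,\lambda u.v(u)(s)),\\
\ext_{\forall(A,P)}(d,v) &=& \lambda x.\ext_{P(x)}(d,\lambda u.v(u)(x)).
\end{eqnarray*}
The property follows from the inductive hypothesis. The truth condition for $P\to Q$ is inherited from $v(u)$, for any $u:\gd{d}$.

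In the two remaining cases $\Cr_D(S)$ has the form $L(X)$, and the realisability predicate is $\theta^L$. Write $e(u)=v(u).1$ and $w(u)=v(u).2$. Choose $d'$ whose guard is equivalent to (\ref{dom}). The equivalence takes each $z:\gd{d'}$ to a pair $\pair{u_z,k_z}$. Put
$$\ext_S(d,v)=\pair{d',\;\lambda z.\,w(u_z)(k_z(u_z))}.$$
Suppose that $\gd{d}$ is inhabited and $\theta^L(v(u))$ holds for all $u$. Then every $\gd{e(u)}$ is inhabited, and hence so is $\gd{d'}$. Moreover all values of all the $w(u)$ satisfy $\theta$. So $\theta^L(\ext_S(d,v))$ holds. \qed

\begin{thm}\label{sound}
For any dominance $D$, the types $(\Sigma r)\MRe_D(P\to Q,r)$ form an erasing interpretation, which is small if $D$ is. Its recoverable types are exactly the members of $D$. It realises choice over $A$ if and only if $D$ is closed under $A$-products.
\end{thm}
\proof The reading $\Tp$ validates $IPC_\infty$, the sequents of (E2) and choice. This takes care of the outermost truth conditions. It remains to give functions on crude types that send realisers to realisers.

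For the preorder, $\land$ and $\forall$ we use identity, composition, projections and tupling. A true atom is realised by $\elt$. The implication rules are realised by currying and uncurrying. For currying one also needs $\Tp(Q)\to\Tp(R)$ whenever $s$ realises $P$. This follows from Theorem \ref{truth} and the truth condition of the premise $P\land Q\vdash R$.

The injections for $\lor$ are realised by $\eta\circ\inl$ and $\eta\circ\inr$. If $r$ realises $\exists(A,P)\vdash R$, then $\lambda s.r(\eta\pair{a,s})$ realises $P(a)\vdash R$. Conversely, if $r_a$ realises $P(a)\vdash R$ for each $a$, then by Lemma \ref{extlem}
$$\pair{d,v}\;\mapsto\;\ext_R\bigl(d,\;\lambda u.\,r_{v(u).1}(v(u).2)\bigr)$$
realises $\exists(A,P)\vdash R$. The left rule for $\lor$ is treated in the same way, with a case distinction on $v(u)$ under the abstraction over $u$. For $\bot\vdash R$, choose $d_0$ with an empty guard and use the constant function with value $\ext_R(d_0,v_0)$, where $v_0$ is given by $\emptyset$-elimination. There is nothing to verify, as $\bot$ has no realisers. This proves (E1).

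The identity on $\Un$ gives (E2). For (E3) let $T=L(\Un+\Un)$ and $T_i=\theta_i^L$, where $\theta_0,\theta_1$ pick out the two summands. These predicates are disjoint, because they require an inhabited guard. The tag of a realiser $r$ is $r(\elt)$. If $H$ holds, this tag realises the disjunction. If moreover $\neg X_{1-i}$, all its values satisfy $\theta_i$, so $T_i$ holds of it.

Suppose $r$ realises $\atom(H)\to\Ex(H)$, and let $r(\elt)=\pair{d,v}$. Then $\lambda u.v(u).1$ maps $\gd{d}$ to $H$, and $H\to\gd{d}$ since $r$ is a realiser. So $H$ is a member. Conversely, if $f:\gd{d}\to H$ and $H\to\gd{d}$, then $\lambda s.\pair{d,\lambda u.\pair{f(u),\elt}}$ shows that $H$ is recoverable. By Lemma \ref{rec}(c), choice over $A$ therefore implies closure under $A$-products.

Finally assume this closure property. Let $r$ belong to the crude type of the premise of a choice sequent, and write $r(x)=\pair{e(x),w(x)}$. Choose $d$ with $\gd{d}\leftrightarrow(\Pi x:A)\gd{e(x)}$, and let $j$ be the map from left to right. For $z:\gd{d}$ put $c_z(x)=w(x)(j(z)(x))$, and return
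$$\pair{d,\;\lambda z.\pair{\lambda x.c_z(x).1,\;\lambda x.c_z(x).2}}.$$
If $r$ realises the premise, all $\gd{e(x)}$ are inhabited, and hence so is $\gd{d}$. Also $c_z(x).2$ realises $P(x,c_z(x).1)$ for all $z$ and $x$. So the result realises the conclusion. \qed

\begin{cor}\label{exist}\hfill
\begin{itemize}
\item[(a)] There is an erasing interpretation with crude types in $\Type$ which realises choice over every small type.
\item[(b)] Suppose $\Set$ is closed under inductive-recursive definitions {\rm\cite{Dyb00}}. For any $I:\Set$ and $A:I\to\Set$ there is a small erasing interpretation which realises choice over every $A(i)$.
\end{itemize}
\end{cor}
\proof (a) Take $D=\Set$ and $\gd{X}=\neg X$. The members are the stable small types, so this is a dominance closed under all small products.

(b) Generate $D:\Set$ simultaneously with its guards by the clauses
$$
\begin{array}{rcll}
\gd{{\sf no}} &=& \emptyset,\\
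\gd{{\sf yes}} &=& \Un,\\
\gd{{\sf and}(d,e)} &=& \gd{d}\times(\Pi u:\gd{d})\gd{e(u)} & \quad(d:D,\ e:\gd{d}\to D),\\
\gd{{\sf all}_i(e)} &=& (\Pi x:A(i))\gd{e(x)} & \quad(i:I,\ e:A(i)\to D).
\end{array}
$$
In both cases Theorem \ref{sound} applies. \qed

As far as choice is concerned, every small erasing interpretation is matched by a guarded one.

\begin{thm}[FE]\label{classif}
For any small erasing interpretation, the stable recoverable types are exactly the members of a small dominance. Consequently, for any predicate $K$ on $\Set$, the following are equivalent.
\begin{itemize}
\item[(a)] Some small erasing interpretation realises choice over every $A$ with $K(A)$.
\item[(b)] Some small dominance is closed under $A$-products for every $A$ with $K(A)$.
\end{itemize}
\end{thm}
\proof Given the interpretation, define a small type and its guards by
$$D=(\Sigma t,t':T)\bigl(\atom(t\ne t')\Vdash\Ex(t\ne t')\bigr),\qquad \gd{\pair{t,t',h}}=(t\ne t').$$
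Every member is stable, and is recoverable by Lemma \ref{rec}(b). Conversely, let $H$ be stable and recoverable. Lemma \ref{tags} gives $H\leftrightarrow(t_0\ne t_1)$. Then $t_0\ne t_1$ is recoverable as well, so $H$ is a member. In particular $\emptyset$ and $\Un$ are members.

Let $G$ be a type of the form (\ref{dom}). It is stable, and we must show $\atom(G)\Vdash\Ex(G)$. Since $G\to\gd{d}$, Lemma \ref{rec}(a) allows us to assume $u:\gd{d}$. Since $G\to\gd{e(u)}$, a second application allows us to assume an element of $\gd{e(u)}$. Now $\gd{d}$ is a negation, so by FE all its elements are equal to $u$. By transport $G$ is inhabited, and thus recoverable. Hence $D$ is a dominance.

If choice over $A$ is realised, $D$ is closed under $A$-products by Lemma \ref{rec}(c) and the closure of stable types under $\Pi$. So (a) implies (b). The converse is Theorem \ref{sound}. \qed

We can now determine the exact strength of combining $\MRe$ and $\MRe'$. Condition (c) below shows that the same strength also suffices to transfer every true proposition with stable atoms.

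\begin{thm}[FE]\label{main}
The following are equivalent.
\begin{itemize}
\item[(a)] Some erasing interpretation with $T:\Set$ realises plain choice.
\item[(b)] {\rm RN} holds.
\item[(c)] There is a small dominance $D$ such that $\MRe_D$ realises choice over every small type, and also realises every true simple proposition whose atoms are all stable.
\end{itemize}
Only the implication from {\rm(a)} to {\rm(b)} uses {\rm FE}.
\end{thm}
\proof Theorem \ref{lower} shows that (a) implies (b), and Theorem \ref{sound} that (c) implies (a).

Assume (b), and replace each guard of the family given by RN with its negation. The members of the resulting $D$ are exactly the stable small types. So $D$ is a small dominance closed under all small products, and choice is realised. For $S$ with stable atoms we prove the following two claims by simultaneous induction.
\begin{itemize}
\item[(i)] $\MRe_D(S,r)$ is stable for every $r$.
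\item[(ii)] If $S$ is true, it has a realiser.
\end{itemize}
Both are immediate for $\bot$ and atoms. For $\land$, $\forall$, $\lor$ and $\exists$, claim (i) follows from the closure properties of stable types, since the guards are stable. Claim (ii) follows by tupling realisers in the first two cases, and by applying $\eta$ to a realised disjunct or witness in the last two.

Let $S=P\to Q$, and put
$$N(r)=(\Pi s)(\MRe_D(P,s)\to\MRe_D(Q,r(s))).$$
This type is stable by (i) for $Q$. It implies the truth condition, by (ii) for $P$ and Theorem \ref{truth}. Hence $\MRe_D(S,r)\leftrightarrow N(r)$, which proves (i).

For (ii) suppose that $S$ is true, and let $s:\Cr_D(P)$. The type $\MRe_D(P,s)$ is small, and it is stable by (i) for $P$. So it is equivalent to a guard $\gd{d_s}$. From $u:\gd{d_s}$ we get that $P$ is true, hence that $Q$ is true, and hence by (ii) for $Q$ a realiser $v_s(u)$ of $Q$. By Lemma \ref{extlem}, the function $r=\lambda s.\ext_Q(d_s,v_s)$ satisfies $N(r)$. \qed

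\section{An Example}

The interpretations can be compared on a single sequent. A function $\rho:\Nat\to\Nat\to\Two$ is given, which we regard as a triangular table. Let
$$B(n)=(\Sigma k:\Nat)\bigl((k\le n)\times(\rho(n,k)=1)\bigr),\qquad H=(\Pi n:\Nat)\neg\neg B(n).$$
The sequent
$$\atom(H)\;\vdash\;(\exists g:(\Pi n:\Nat)B(n))\top$$
says that if no row consists of zeros, an entry $1$ can be selected from every row. To derive it, search row $n$. If the search succeeds, existential introduction gives $\atom(H)\vdash\Ex(B(n))$. If it fails, $H$ is false, and the same sequent follows from (E2) and absurdity. Then apply choice over $\Nat$.

An $\MRe$-realiser would yield a function $g$ whether or not $H$ holds. So there is none when $\rho(0,0)=0$. An $\MRe'$-realiser, applied to $\elt$, would yield either a function $g$, and so a proof of $H$, or a left injection, and so a refutation of $H$. Taking $\rho(n,k)=\varphi(n)$, we see that $\MRe'$-realisers for all $\rho$ imply WLPO.

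Now use the dominance of Corollary \ref{exist}(b) for the single type $\Nat$. Let $c(n)$ be ${\sf yes}$ or ${\sf no}$ according as the search in row $n$ succeeds or fails. Let ${\sf find}(n):\gd{c(n)}\to B(n)$ return the entry found in the first case, and be given by $\emptyset$-elimination in the second. Then
$$\lambda s.\;\pair{\,{\sf all}(c),\;\lambda z.\pair{\lambda n.\,{\sf find}(n)(z(n)),\;\elt}\,}$$
is an $\MRe_D$-realiser for every $\rho$. The infinite test that $\MRe'$ would have to carry out is merely recorded in the guard.

\begin{rem}
If one asks only for $g:\Nat\to\Nat$ and puts the conditions on $g(n)$ into an atom, both of Palmgren's interpretations apply. The obstruction comes from quantification over types that may be empty, and so does not arise in finite-type arithmetic.
\end{rem}

\section{The metatheory}

The results so far are theorems of type theory; they have not been checked by machine. The last one is about type theory, and is proved in classical set theory with inaccessible cardinals $\kappa_0<\kappa_1<\cdots$ to interpret the universes.

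\begin{thm}\label{unprov}
Martin-L\"of type theory with a hierarchy of universes and W-types, with or without {\rm FE}, proves neither of the following.
\begin{itemize}
\item[(a)] Some erasing interpretation with $T:\Set$ realises plain choice.
\item[(b)] Some erasing interpretation with a simple type of tags realises choice over $\Nat$.
\end{itemize}
\end{thm}
\proof By Theorems \ref{lower} and \ref{simple}, it suffices to have a model of FE in which RN and $\neg\neg$WLPO are empty. We use the standard model in assemblies; see \cite{Luo94,Uem19}, and \cite{Bau00} for inductive types. An assembly is a set in which each element has a non-empty set of natural numbers as codes. It is modest if no number codes two elements. Functions must be tracked on codes by partial recursive functions. The universe $\Set$ consists of the modest assemblies in $V_{\kappa_0}$, and the higher universes of all assemblies in $V_{\kappa_1},V_{\kappa_2},\ldots$. Every number codes every element of a universe. Equality is extensional, so FE holds.

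An element of RN would give a modest $D$ and a tracked function $c:\Set\to D$ with $\gd{c(X)}\leftrightarrow\neg X$. As $\emptyset$ and $\Un$ share a code in $\Set$, the elements $c(\emptyset)$ and $c(\Un)$ share a code in $D$, and are therefore equal. Their common guard is then both inhabited and empty, which is impossible.

An element of WLPO would decide, from an index of a total recursive binary sequence, whether the sequence is constantly $1$. This would solve the halting problem. So WLPO is empty in the model, and hence so is $\neg\neg$WLPO. \qed

\begin{rem}
Theorem \ref{lower} is also a lower bound on proof-theoretic strength. Swan observed that resizing of negations interprets classical second-order arithmetic \cite[Section 2.3]{dJE26}. With $D$ as in the proof of Theorem \ref{main}, one lets the set variables range over $\Nat\to D$. Every formula built with $\bot,\land,\to,\forall$ then denotes a stable small type, which gives both classical logic and comprehension. Thus, under FE, any interpretation as in Theorem \ref{unprov}(a) yields a consistency proof for second-order arithmetic.
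\end{rem}

We do not know whether FE can be removed from Theorem \ref{lower}, or whether induction-recursion can be avoided in Corollary \ref{exist}(b).

\begin{thebibliography}{ABGS13}

\bibitem[ABGS13]{ABGS13}
P.~Aczel, B.~van den Berg, J.~Granstr\"om and P.~Schuster, {\em Are there enough injective sets?}, Studia Logica {\bf 101} (2013), 467--482.

\bibitem[ADE26]{ADE26}
A.~Abel, N.~A. Danielsson and O.~Eriksson, {\em A graded modal dependent type theory with erasure, formalized}, arXiv:2603.29716, 2026.

\bibitem[Bau00]{Bau00}
A.~Bauer, {\em The realizability approach to computable analysis and topology}, Ph.D. thesis, Carnegie Mellon University, 2000.

\bibitem[dJE26]{dJE26}
T.~de Jong and M.~H. Escard\'o, {\em Examples and counterexamples of injective types}, arXiv:2601.12536, 2026.

\bibitem[Dyb00]{Dyb00}
P.~Dybjer, {\em A general formulation of simultaneous inductive-recursive definitions in type theory}, J. Symbolic Logic {\bf 65} (2000), 525--549.

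\bibitem[EK17]{EK17}
M.~H. Escard\'o and C.~M. Knapp, {\em Partial elements and recursion via dominances in univalent type theory}, CSL 2017, LIPIcs, vol.~82, 2017, 21:1--21:16.

\bibitem[Esc]{EscTT}
M.~H. Escard\'o and contributors, {\em TypeTopology}, Agda development, \url{https://github.com/martinescardo/TypeTopology}.

\bibitem[Esc13]{Esc13}
M.~H. Escard\'o, {\em Infinite sets that satisfy the principle of omniscience in any variety of constructive mathematics}, J. Symbolic Logic {\bf 78} (2013), 764--784.

\bibitem[Esc21]{Esc21}
M.~H. Escard\'o, {\em Injective types in univalent mathematics}, Math. Structures Comput. Sci. {\bf 31} (2021), 89--111.

\bibitem[Let04]{Let04}
P.~Letouzey, {\em Programmation fonctionnelle certifi\'ee: l'extraction de programmes dans l'assistant Coq}, Ph.D. thesis, Universit\'e Paris-Sud, 2004.

\bibitem[Luo94]{Luo94}
Z.~Luo, {\em Computation and reasoning: a type theory for computer science}, Oxford University Press, 1994.

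\bibitem[Pal05]{Pal05}
E.~Palmgren, {\em Internalising modified realisability in constructive type theory}, Logical Methods in Computer Science {\bf 1} (2:2) (2005), 1--7.

\bibitem[PT18]{PT18}
P.-M. P\'edrot and N.~Tabareau, {\em Failure is not an option: an exceptional type theory}, ESOP 2018, LNCS, vol.~10801, Springer, 2018, 245--271.

\bibitem[Ros86]{Ros86}
G.~Rosolini, {\em Continuity and effectiveness in topoi}, D.Phil. thesis, University of Oxford, 1986.

\bibitem[TB26]{TB26}
C.~Theocharis and E.~Brady, {\em Type theory with erasure}, arXiv:2605.00655, 2026.

\bibitem[Tro73]{Tro73}
A.~S. Troelstra (ed.), {\em Metamathematical investigation of intuitionistic arithmetic and analysis}, Lecture Notes in Mathematics, vol.~344, Springer, 1973.

\bibitem[Uem19]{Uem19}
T.~Uemura, {\em Cubical assemblies, a univalent and impredicative universe and a failure of propositional resizing}, TYPES 2018, LIPIcs, vol.~130, 2019; arXiv:1803.06649.

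\end{thebibliography}

\end{document}
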